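# Memory lower bounds for random-subspace second-order methods in nonconvex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study methods that access a nonconvex function of $d$ variables through exact values, exact gradients and the product of the Hessian with a random $l\times d$ sketch, and that keep $M$ bits between iterations. For objectives with Lipschitz Hessian, we prove that every such method, however it uses its memory and randomness, needs
$$\widetilde\Omega\big((d/l)^{1/3}(d^2/M)^{2/3}\epsilon^{-3/2}\big)$$
iterations to bring the gradient norm below $\epsilon$. The bound holds for $dl\le M\le d^2/\mathrm{polylog}(d/\epsilon)$ and $\epsilon^{-3/2}\ge d$ in normalised units. The hard objectives have high-rank Hessians of norm quasi-polynomial in $d$. In particular, a method whose memory is comparable to one sketch needs, up to logarithms, as many Hessian-vector products as full-space cubic regularisation. A weaker bound holds for adaptively chosen sketches.

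## 1. Introduction

Adaptive cubic regularisation (ARC) finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations [6, 17], and this order is optimal [5]. Forming a Hessian, however, takes $d$ Hessian-vector products and $d^2$ numbers of storage.

Shao and Cartis [18] address both costs with R-ARC, which works in the row space of a random matrix $S_k\in\mathbb R^{l\times d}$. Their $\mathcal O(\epsilon^{-3/2})$ bound requires $l$ to be proportional to the rank of the Hessian; see also [7]. This leaves open whether some other use of random sketches can reduce both costs on general objectives.

The evaluation cost alone can be reduced, by assembling a Hessian from sketches and reusing it for many steps [1, 8, 12]. Those methods store a $d\times d$ matrix. We show that the two savings conflict. With room for $j$ sketches, a method must in the worst case compute $\widetilde\Omega(d\,j^{-2/3}\epsilon^{-3/2})$ Hessian-vector products, whatever the sketch size. We make no assumption on the steps, on monotonicity, or on what is stored.

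The main obstacle is that the oracle is exact. A function with Lipschitz Hessian is locally close to a quadratic, and an exact product with its Hessian depends on every term of that quadratic, however small. We show that a graded sum of Wishart matrices nevertheless hides a small term from adaptive queries, with a failure probability low enough to allow a union bound over all memory states.

## 2. Sketched second-order methods with limited memory

We consider all methods of the following form. The maps involved are arbitrary measurable maps, and may depend on the problem parameters.

> **Algorithm 1. A method with sketch size $l$, $p$ adaptive rows and $M$ bits**
>
> **Initialization.** Draw a seed $\omega$, independent of $f$, which can be read at no cost. Fix a state $\mu_1\in\{0,1\}^M$. For $k=1,\dots,N$:
>
> **1. Choose a point and a sketch.** The point $x_k\in\mathbb R^d$ and the first $p$ rows of $S_k\in\mathbb R^{l\times d}$ are functions of $(\omega,k,\mu_k)$. The other $l-p$ rows are functions of $(\omega,k)$.
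>
> **2. Evaluate.** Receive $f(x_k)$, $\nabla f(x_k)$ and $\nabla^2f(x_k)S_k^T$ exactly.
>
> **3. Update the memory.** Compute $\mu_{k+1}\in\{0,1\}^M$ from $(\omega,k,\mu_k)$ and the reply.

**Remark 1** *The reply determines the quantities $S_k\nabla f(x_k)$ and $S_k\nabla^2f(x_k)S_k^T$ used by R-ARC. An iteration of R-ARC, with its stored quantities rounded, is two iterations of Algorithm 1 with $p=0$, the second supplying the trial value. Momentum, restarts and quasi-Newton corrections are allowed. Memory is limited only between iterations, as in [14].*

## 3. Worst-case complexity of methods with limited memory

**Definition 2** *The class $\mathcal F(\Delta,L_H)$ consists of the functions $f\in C^2(\mathbb R^d)$ with $L_H$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$. For $\epsilon>0$, put*
$$T=\Delta L_H^{1/2}\epsilon^{-3/2},\qquad \Lambda=\log(dT).$$

**Theorem 3** *There is an absolute constant $C_0$ with the following property. Suppose that*
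$$T\ge d\ge C_0,\qquad 1\le l\le d/\Lambda^{C_0},\qquad d\le M\le d^2/\Lambda^{C_0},\qquad 0\le p\le l,$$
*and let $B=\max\{1,\lfloor l/(p+1)\rfloor\}$. For every instance of Algorithm 1 with*
$$N\le\Lambda^{-C_0}\,\frac dl\,\min\Big\{1,\Big(\frac{Bd}{M}\Big)^{2/3}\Big\}\,T,\tag{1}$$
*there is an $f\in\mathcal F(\Delta,L_H)$ such that*
$$\mathbb P\Big(\min_{k\le N}\|\nabla f(x_k)\|\le\epsilon\Big)\le\frac1{10}.$$
*Moreover, $\|\nabla^2f\|\le(L_H\epsilon)^{1/2}\exp(C_0\log^2d)$ everywhere.*

The bound on the Hessian means that polylogarithmically many bits per coordinate suffice to represent a solution, so the theorem does not come from an inability to store the iterate. The case $l=p=1$ covers all methods based on gradients and single Hessian-vector products, for which (1) reads $\Lambda^{-C_0}d^{1/3}(d^2/M)^{2/3}T$.

The proof occupies Appendices A–D and has four parts.

1. A quadratic penalty enforces a relation $Y'=RY$, with $R$ a random unitary matrix. A mask limits what can be known about $R$, over about $d/l$ iterations, to roughly the $M$ bits held at their start.
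2. The objective is divided into epochs. Each reveals a fresh unitary matrix $U$ and requires $m^2$ solves with $I-(1-1/m)UR$. Each independent solution that is found requires knowledge of $R$ on about $m$ directions.
3. We run $B$ copies of the method from one memory state, with independent right-hand sides. The copies share the non-adaptive rows of their sketches, so together they use hardly more products than one copy.
4. If $Bm^3$ exceeds $M/d$ by a logarithmic factor, the copies are unlikely to finish in time. Each of the roughly $T/m^2$ epochs therefore takes about $d/l$ iterations.

## 4. Methods with Gaussian and other oblivious sketches

Scaled Gaussian, hashing and sampling matrices all have $p=0$, and hence $B=l$. Substituting in (1) gives the following.

**Corollary 4** *Under the assumptions of Theorem 3, suppose that a method with $p=0$ succeeds with probability above $1/10$ on every $f\in\mathcal F(\Delta,L_H)$. If $M\ge dl$, then*
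$$N\ge\Lambda^{-C_0}(d/l)^{1/3}(d^2/M)^{2/3}\,T.\tag{2}$$
*If $M\le dl\Lambda^a$ for some $a\ge0$, then the method computes $lN\ge\Lambda^{-C_0-a}\,dT$ Hessian-vector products.*

Full-space cubic regularisation computes $\mathcal O(dT)$ such products. At the other end of the range, the method of Chen, Liu, Luo and Zhang [8, Theorem 4.1], with a new Hessian every $j$ steps, takes $\mathcal O(j+j^{1/3}T)$ steps. Assembling each Hessian from $j=\lceil d/l\rceil$ coordinate sketches gives $\mathcal O((d/l)^{1/3}T)$ iterations with unrestricted memory. Thus (2) says that limited memory costs at least a factor $(d^2/M)^{2/3}$, up to logarithms, at every sketch size.

**Comparison with related work.** Wu et al. [19] prove the gradient lower bound $\Omega(d^{1/3}T)$, and a tight trade-off with full Hessian queries, without a memory constraint. Like ours, their objective has a hierarchy of hidden centres and groups of tasks sharing one random matrix, and they charge the computation of task solutions to the query budget. The use of hidden chains follows [5], and Zhou [20] obtains sharp first-order bounds from chains of blocks.

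The memory lower bounds in [2, 9, 14, 16] concern nonsmooth convex functions, where a subgradient can be made to reveal a single row of a hidden matrix. Marsden et al. [14] point out that their technique does not readily extend to smooth functions, and ask for such an extension.

Fixing the memory state at the start of a time window goes back to [3]. Amortising advice over many instances is standard in time–space trade-offs; see [10]. We use the adaptive Wishart decomposition of [4], and Definition 5 is modelled on the nonnegative juntas of [13].

## 5. Conclusion

On general objectives with Lipschitz Hessian, random sketches can save a polynomial factor in Hessian-vector products over full-space cubic regularisation only if the memory is polynomially larger than a sketch. Saving both resources therefore requires further assumptions, such as the low rank used in [18].

We have not proved a matching upper bound for intermediate $M$, nor a version for Hessians of polynomially bounded norm. Theorem 3 also applies to the weaker oracle that returns only $f$, $S_k\nabla f$ and $S_k\nabla^2fS_k^T$, where a larger bound may hold.

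## Appendix A. Hiding a matrix from exact products

In the appendices, $c$ and $C$ are positive absolute constants, dimensions are sufficiently large, and $P_V$ is the orthogonal projector onto $V$.

The singular values of a standard Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ except with probability $2e^{-u^2/2}$. An $n\times n$ GOE matrix $\Gamma$ with off-diagonal variance $1/n$ has norm at most $3$ except with probability $e^{-cn}$. See [11] for both facts.

Put $\alpha=72n$, $\theta=n^{-3}$ and $\eta=n^{-6}$. A *Wishart matrix of rank $r\le n$* is $W=FF^T/\alpha$, with $F\in\mathbb R^{n\times r}$ standard Gaussian. Its norm is at most $1/8$ except with probability $2e^{-n/2}$. Let $\mathcal K$ be the set of symmetric $n\times n$ matrices of norm at most one.

A *$q$-query procedure* adaptively chooses vectors $v_1,\dots,v_q$, without loss of generality orthonormal, and receives $Hv_i$. Its transcript $\tau$ lists the component of each $Hv_i$ orthogonal to $v_1,\dots,v_{i-1}$, in measurably chosen orthonormal coordinates. Thus $\tau$ lies in a Euclidean space of dimension at most $nq$, and determines $V=[v_1\cdots v_q]$ and $\Theta=HV$.

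**Definition 5** *A function $\phi:\mathcal K\to[0,1]$ has degree $q$ if*
$$\phi(H)=\int w(\omega,\tau_\omega(H))\,\lambda(d\omega),$$
*where $\lambda$ is $\sigma$-finite, $w\ge0$, and each $\tau_\omega$ is the transcript of a deterministic $q$-query procedure.*

The acceptance probability of a randomised $q$-query procedure has degree $q$. Adding a Wishart matrix essentially halves the degree.

**Lemma 6** *Let $r$ and $q$ be even, with $16\le r\le n$ and $q\le r/4$, and let $W$ be Wishart of rank $r$. If $\phi$ has degree $q$, there is a $\phi'$ of degree $q/2$ such that, for all $Z\in\mathcal K$,*
$$\phi'(Z)\le\mathbb E[\phi(W+\eta Z);\|W\|\le\tfrac12],\tag{3}$$
$$\mathbb E[\phi(W+\eta Z);\|W\|\le\tfrac18]\le8\phi'(Z)+2e^{-qr/4}.\tag{4}$$

**Proof.** *The transcript density.* Run a deterministic procedure on $W+\eta Z$. By rotation invariance and induction, the Schur complement $W'$ of $W$ after $i-1$ queries is conditionally Wishart of rank $r-i+1$ on the unexplored space [4]. The next pivot $a=v_i^TW'v_i$ has law $\chi^2_{r-i+1}/\alpha$. Given $a$, the rest of $W'v_i$ is $N(0,(a/\alpha)I_{n-i})$.

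Put $\Xi=\Theta-\eta ZV$ and $A=V^T\Xi$. Multiplying the densities of the steps shows that $\tau$ has density
$$p_r(\tau\mid Z)=c_r(\det A)^{(r-n-1)/2}\exp\big(-\tfrac\alpha2\|\Xi A^{-1/2}\|_F^2\big)\mathbf 1\{A\succ0\}.$$
Comparing the $\chi^2$ normalising constants, and using that the gamma function increases on $[2,\infty)$, gives
$$p_r\le(\alpha^q\det A)^{r/4}\,p_{r/2}.\tag{5}$$

Given $\tau$, we have $W=\Xi A^{-1}\Xi^T+W'$. Put $\beta=\|\Xi A^{-1/2}\|^2$, so that $\|A\|\le\beta\le\|W\|$. If $\beta\le1/4$, then $\|W\|\le1/2$ with conditional probability at least $1/2$. Hence, for $W$ of rank $r'\in\{r,r/2\}$,
$$\iint w\,p_{r'}\mathbf 1\{\beta\le\tfrac14\}\,d\tau\,d\lambda\le2\,\mathbb E[\phi(W+\eta Z);\|W\|\le\tfrac12]\le2.\tag{6}$$

*A procedure that queries $Z$.* Regard $(\omega,\tau)$ as a seed. Maintain a subspace $\mathcal U\subset\operatorname{range}V$ on which $Z$ has been queried, initially $\{0\}$, and write $P^\perp=I-P_{\mathcal U}$. The matrix $\tilde Z=Z-P^\perp ZP^\perp$ is known. Let $\tilde\Xi,\tilde A,\tilde\beta$ be the quantities computed from $\tilde Z$, and view $A,\tilde A$ as quadratic forms on $\operatorname{range}V$. Accept if
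$$\tilde A(v)\ge\theta\|P^\perp v\|^2\quad\text{for all }v\in\operatorname{range}V.$$
Otherwise choose a violating $v$. Reject if $P^\perp v=0$ or if $q/2$ queries have been made. If neither holds, query $P^\perp v$, add it to $\mathcal U$, and repeat. At every stage,
$$|A(v)-\tilde A(v)|\le\eta\|P^\perp v\|^2.$$

Suppose that $A\succ0$, $\beta\le1/8$ and the procedure rejects. A violating $v$ cannot lie in $\mathcal U$, so $q/2$ vectors were added. Each contributes a Cholesky pivot of $A$ that is at most $A(v)/\|P^\perp v\|^2\le2\theta$. The other pivots are at most $\|A\|\le1$. Thus $\alpha^q\det A\le(\alpha\sqrt{2\theta})^q\le e^{-q}$, and (5) and (6) give
$$\iint w\,p_r\mathbf 1\{\beta\le\tfrac18,\ \text{reject}\}\,d\tau\,d\lambda\le2e^{-qr/4}.\tag{7}$$

Suppose instead that it accepts. Then $(1-n^{-3})\tilde A\preceq A\preceq(1+n^{-3})\tilde A$. When these matrices are positive definite, we also have $\|(\Xi-\tilde\Xi)\tilde A^{-1/2}\|\le\eta/\sqrt\theta\le n^{-3}$. If either $\beta$ or $\tilde\beta$ is at most one, corresponding singular values of $\Xi A^{-1/2}$ and $\tilde\Xi\tilde A^{-1/2}$ therefore differ by $\mathcal O(n^{-3})$. It follows that
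$$\beta\le\tfrac18\ \Longrightarrow\ \tilde\beta\le\tfrac16\ \Longrightarrow\ \beta\le\tfrac14\ \text{ and }\ \frac{p_r(\tau\mid Z)}{p_r(\tau\mid\tilde Z)}=e^{\mathcal O(1/n)}\in[\tfrac12,2].$$

Define
$$\phi'(Z)=\tfrac14\iint w\,p_r(\tau\mid\tilde Z)\,\mathbf 1\{\text{accept},\ \tilde\beta\le\tfrac16\}\,d\tau\,d\lambda.$$
The integrand depends on $Z$ only through $q/2$ queries. Now (6) gives (3), and in particular $\phi'\le1$. The ratio bound and (7) give (4). ∎

Let $M\ge n$, $r=2\lfloor n/(16\log_2n)\rfloor$ and $q_*=\lceil10M/r\rceil$, and assume $q_*\le r/8$. Let $L$ be the largest integer with $2^Lq_*\le r/4$, so that $L\le\log_2n$ and $rL\le n/8$. Take independent rank-$r$ Wishart matrices $W_i=F_iF_i^T/\alpha$, $0\le i<L$, and an independent GOE matrix $\Gamma$. We call these the *mask*, and set
$$H(Z)=\sum_{i<L}\eta^iW_i+\eta^L(Z+\eta\Gamma),\qquad H_0=\sum_{i<L}\eta^iW_i+\eta^L\Gamma/6.$$
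Let $\mathcal N$ be the event that $\|\Gamma\|\le3$ and $\|W_i\|\le1/8$ for all $i$.

**Proposition 7** *For every fixed symmetric $Z$ with $\|Z\|\le1/8$, and every procedure with at most $r/8$ queries,*
$$\mathbb P(\text{it accepts }H(Z),\ \mathcal N)\le e^{CM\log^2n}\,\mathbb P(\text{it accepts }H_0)+e^{-4M}.$$

**Proof.** The acceptance probability has degree $2^Lq_*$. Applying Lemma 6 $L$ times produces a function $\phi_L$ of degree $q_*$. By (4), the left side is at most
$$8^L\big(\mathbb E[\phi_L(Z+\eta\Gamma);\|\Gamma\|\le3]+e^{-5M}\big).$$
By (3), $\mathbb E[\phi_L(\Gamma/6);\|\Gamma\|\le6]\le\mathbb P(\text{it accepts }H_0)$.

It remains to compare these two expectations. Only transcripts with $\|\Theta\|\le1/4$ contribute to the first. Under both laws the transcript density is a product of Gaussian densities, and on these transcripts the ratio is at most $(e^2/\eta)^{nq_*}$.

Given such a transcript, $\Gamma/6$ is a known matrix of norm at most $1/2$ plus a compression of an independent copy of $\Gamma/6$. So $\|\Gamma\|\le6$ with conditional probability at least $1/2$. The result follows because $8^L\le n^3$ and $nq_*\le CM\log n$. ∎

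## Appendix B. Two lemmas on random unitary matrices

After adaptive products with a Haar unitary matrix $U$ and its adjoint, $U$ is known on some subspace $V$. By invariance and induction, its restriction to $V^\perp$ is conditionally a uniformly distributed isometry onto $(UV)^\perp$.

Fix $t\in(0,1/2)$. For a unitary $R$ and subspaces $V,V'\subset\mathbb C^D$, let $\kappa(V,V')$ be the largest dimension of a subspace of $V'$ on which $\operatorname{dist}(Rx,V)\le t\|x\|$. Equivalently, it counts the singular values of $P_VRP_{V'}$ that are at least $\sqrt{1-t^2}$.

**Lemma 8** *Let $R$ be Haar, and let $V,V'$ be computed from $n_R$ adaptive products with $R$. If $n_R$, $j$, $\dim V$ and $\dim V'$ are at most $D/12$, then*
$$\mathbb P(\kappa(V,V')\ge n_R+j)\le(C_*t)^{jD},$$
*where $C_*$ is an absolute constant.*

**Proof.** Condition on the transcript. The event implies that $V'$ contains an orthonormal $j$-frame, orthogonal to the queries, whose images lie within $t$ of $V$. The set of orthonormal $j$-frames in $V'$ orthogonal to the queries contains a $t$-net, in the maximum column norm, of size at most $(3/t)^{jD/6}$.

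Fix a frame $(x_i)$ in the net. Given the earlier images, $Rx_i$ is uniform on the unit sphere of a subspace that meets $V^\perp$ in dimension $a\ge3D/4$. Its squared projection onto this intersection has a beta law. It is at most $4t^2$ with probability at most $2^D(4t^2)^a\le2^D(2t)^{3D/2}$. Multiply over $i$ and sum over the net. ∎

From now on, $t$ is a constant with $C_*t\le e^{-45}$. For $2\le m\le D$, $\rho=1-1/m$ and a unitary $Q$, define
$$\mathcal G=\sqrt{1-\rho^2}\,(I-\rho Q)^{-1},\qquad\mathcal P=\mathcal G\mathcal G^*=(I-\rho Q)^{-1}+(I-\rho Q^*)^{-1}-I.$$
We have $\|\mathcal P\|\le2m$. The next lemma shows that finding directions on which $\mathcal P$ is of order $m$ requires $\kappa$ to be large.

**Lemma 9** *Fix $R$, and let $Q=UR$ with $U$ Haar. Suppose that a procedure makes products with $U$ and $U^*$, ends knowing $U$ on $V$, and outputs a subspace $\mathcal Y$ of dimension at most $n_Y$. With $\kappa=\kappa(V,UV)$,*
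$$\mathbb E\operatorname{tr}(P_{\mathcal Y}\mathcal P)\le C\log D\,\Big(n_Y+\sqrt{n_Ym(1+\mathbb E\kappa)}\Big).$$

**Proof.** Put $Q_0=UP_VR$ and $X=(I-\rho Q_0)^{-1}$, so that $\|X\|\le m$. Given the transcript, the law of $Q-Q_0$ is invariant under multiplication by a complex number of modulus one. Averaging over this number shows that $Q^i$ has conditional mean $Q_0^i$. Hence $\mathcal P$ has conditional mean $X+X^*-I$, and
$$\mathbb E\operatorname{tr}Q_0^i=\mathbb E\operatorname{tr}Q^i=0\qquad(i\ge1).\tag{8}$$

We have $Q_0^i=U[(P_VRP_{UV})U]^{i-1}P_VR$. The matrix $P_VRP_{UV}$ is the sum of a matrix of rank $\kappa$ and one of norm at most $\sqrt{1-t^2}$. So, for a fixed $i_0\le C\log D$, the matrix $Q_0^{i_0}$ is within $1/(mD)$ of a matrix of rank at most $i_0\kappa$. Let $\Pi$ project onto the range of the latter.

Split $X=X_1+X_2$, with $X_1=\sum_{i<i_0}\rho^iQ_0^i$ and $X_2=\rho^{i_0}Q_0^{i_0}X$. Then $\|X_1\|\le i_0$ and $\|(I-\Pi)X_2\|\le1/D$. By (8), $\mathbb E\operatorname{tr}X_2=0$. Therefore
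$$\|(I-\Pi)X\|\le i_0+1,\qquad\mathbb E\operatorname{Re}\operatorname{tr}(\Pi X)\le i_0^2\,\mathbb E\kappa+1.$$

Next,
$$X+X^*-I=X(I-\rho^2Q_0Q_0^*)X^*\succeq XX^*/m.$$
Taking the trace against $\Pi$ gives $\mathbb E\|\Pi X\|_F^2\le2m(i_0^2\,\mathbb E\kappa+1)$. The lemma follows from
$$|\operatorname{tr}(P_{\mathcal Y}X)|\le n_Y(i_0+1)+\sqrt{n_Y}\,\|\Pi X\|_F.\qquad∎$$

## Appendix C. The objective

**Parameters.** Put $n=\lfloor d/2\rfloor$, $b=\lceil\Lambda^3\rceil$, $D=\lfloor n/(8b)\rfloor$ and $\delta=t/64$. Let $m$ be the least power of two with
$$m\ge\Lambda^2\max\{1,M/(Bd)\}^{1/3}.$$
Set $s=m^2$ and $m'=\lceil m\log(8/\delta)\rceil$. If $C_0$ is large, then Proposition 7 applies and
$$M\Lambda^6/d\le Bm^3\le D/(b\Lambda).\tag{9}$$

Take a complete binary tree with $T'$ leaves, where $T'\in[s,T]$ is a power of two to be chosen. Leaves have height zero, and the children of $\nu$ are $\nu0$ and $\nu1$. The subtrees with $s$ leaves are called *epochs*.

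**Variables.** At each height there are two blocks of $b$ real variables. One is shared by all left children of that height and the other by all right children, with the root counted as a right child. Write $u_\nu$ for the block of $\nu$.

The other variables are $\xi=(a,y)$, with $a\in\mathbb R^s$ and $y=(Y,Y',w)\in\mathbb R^n$. Here $Y,Y'\in\mathbb C^{D\times b}$ are identified with real vectors, and $w$ has at least $n/2$ coordinates. This uses at most $d$ variables, and the objective ignores any that remain.

**Random data.** Draw independently:

- the mask and a Haar unitary matrix $R$;
- for each node $\nu$ of height $h$, a *key* $\pi_\nu$, uniform on the sphere of radius $2^h$ in $\mathbb R^b$;
- for each epoch $e$, a Haar unitary matrix $U_e$;
- for each leaf $\nu$, a matrix $J_\nu\in\mathbb C^{D\times b}$ of independent complex Gaussians of variance $1/D$, and a uniform unit vector $\sigma_\nu\in\mathbb C^b$.

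For a leaf $\nu$ in epoch $e$, take $Q=U_eR$ and define
$$Z_\nu=\mathcal GJ_\nu,\qquad z_\nu=Z_\nu\sigma_\nu,\qquad\tilde z_\nu=\sqrt{1-\rho^2}\sum_{i<m'}(\rho Q)^iJ_\nu\sigma_\nu.$$

Fix a maximal $\delta/2$-separated subset of $\mathbb C^{2D}$. By a volume comparison, a ball of radius $3\delta$ contains at most $13^{4D}$ of its points. The *centre* $c_\nu$ is a point of this set nearest to $(\tilde z_\nu,R\tilde z_\nu)$. Since $z_\nu-\tilde z_\nu=(\rho Q)^{m'}z_\nu$,
$$\|c_\nu-(z_\nu,Rz_\nu)\|\le\delta\quad\text{whenever }\|Z_\nu\|\le2.\tag{10}$$

**Lemma 10** *With probability at least $1-d^{-2}$, the following event $\mathcal E$ holds.*

1. *$\mathcal N$ holds. For every $(Y,Y')$ there is a $w$ with $\|w\|\le12\|(Y,Y')\|_F$ and $F_i^Ty=0$ for all $i$.*
2. *In each epoch, the concatenation of the $J_\nu$ has norm at most $2$. The concatenation of the $Z_\nu$ has all singular values in $[0.95,1.05]$.*
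3. *For distinct leaves, $|\langle z_\nu,z_{\nu'}\rangle|^2$ is at most $C\Lambda m/D$ within an epoch, and at most $C\Lambda/D$ across epochs.*

**Proof.** Except with probability $e^{-cn}$, the matrix $[F_0\cdots F_{L-1}]$ has norm at most $3\sqrt n$, and its rows indexed by $w$ have least singular value at least $\sqrt n/4$. This gives item 1.

For item 2, the bound on the $J_\nu$ is the Gaussian estimate. A function on the unitary group that is $\ell$-Lipschitz in Frobenius norm deviates from its mean by $u$ with probability at most $2e^{-cDu^2/\ell^2}$ [15]. The function $\operatorname{tr}\mathcal P$ has mean $D$ and is $2m^2\sqrt D$-Lipschitz in $Q$. It is thus within $D/100$ of $D$ except with probability $2e^{-cD^2/m^4}$.

Given such a $Q$, let $J$ have at most $sBb$ independent Gaussian columns as above. For a fixed unit vector $v$, Bernstein's inequality and $\|\mathcal P\|\le2m$ give $|\|\mathcal GJv\|^2-1|\le0.02$ except with probability $2e^{-cD/m}$. By (9), a union bound over a $1/4$-net puts all singular values of $\mathcal GJ$ in $[0.95,1.05]$. The total failure probability is at most $e^{-cD^{2/3}}$, which allows a union bound over the epochs.

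For item 3, the matrices $U_eR$ are independent and Haar. Across epochs, $z_\nu$ is therefore unitarily invariant and independent of $z_{\nu'}$. Within an epoch, given $Q$ and $z_{\nu'}$, the inner product is Gaussian with variance at most $2m\|z_{\nu'}\|^2/D$. Take a union bound over the pairs. ∎

**Building blocks.** Fix smooth nonincreasing functions $g_1,g_2,g_3$ on $[0,\infty)$, constant near zero, such that:

- $g_1=1$ on $[0,1/8]$ and $g_1=0$ on $[1/4,\infty)$;
- $0\le g_2\le1$, $g_2'\le-1$ on $[1/8,1/4]$, and $g_2=0$ on $[1/2,\infty)$;
- $0\le g_3\le5$, $g_3'\le-1$ on $[1/8,4]$, and $g_3=0$ on $[5,\infty)$.

For $\nu$ of height $h$, with $\zeta=2^{-h}\|u_\nu-\pi_\nu\|$, put
$$G_\nu=g_1(\zeta),\qquad E_\nu=2^hg_2(\zeta),\qquad\Psi_\nu=2^hg_3(\zeta).$$
For a leaf, let $\chi_\nu$ be a fixed smooth nonincreasing function of $\|(Y\sigma_\nu,Y'\sigma_\nu)-c_\nu\|$, equal to one up to $2\delta$ and to zero from $3\delta$.

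Let $\psi$ be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Put $\operatorname{sat}_\lambda(v)=\lambda^2\psi(\|v\|^2/\lambda^2)$, with the Frobenius norm for matrices. Its $j$th derivative is $\mathcal O(\lambda^{2-j})$. If $\nu_1,\dots,\nu_s$ are the leaves of epoch $e$, and $\mathbf e_j$ are the coordinate vectors of $\mathbb R^s$, define
$$\Upsilon_{\nu_j}=\operatorname{sat}_{3b}(a-\mathbf e_j),\qquad\Sigma_e=m^2\operatorname{sat}_{sb^2}\Big(Y-\rho U_eY'-\sqrt{1-\rho^2}\sum_ja_jJ_{\nu_j}\Big).$$
On $\mathcal E$, both are exact quadratics in the region $\|\xi\|\le2b$, and there $\Sigma_e\le Csb^3$.

**Definition of $f$.** Let $v_0=Cb^2$ and $v_h=2v_{h-1}+6\cdot2^h+Csb^3\mathbf 1\{2^h=s\}$, with $C$ large. Then $v_h=\mathcal O(b^32^h)$. For a leaf, put $\Phi_\nu=\Upsilon_\nu-\chi_\nu\Psi_\nu$. For a node of height $h\ge1$, put
$$\Phi_\nu=(1-G_{\nu0})\Phi_{\nu0}+G_{\nu0}\big(\Phi_{\nu1}-G_{\nu1}\Psi_\nu-v_{h-1}\big)-E_{\nu0},\tag{11}$$
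and add $\Sigma_e$ if $\nu$ is the root of epoch $e$.

Let $Z$ be the symmetric matrix with $y^TZy=\|Y'-RY\|_F^2/64+3\eta\|y\|^2$. Then $\|Z\|\le1/8$. Put $H=H(Z)$ and
$$q(y)=64m^2\eta^{-L}y^THy=m^2\|Y'-RY\|_F^2+q_1(y)+q_2(y).$$
The form $q_1$ is positive semidefinite and vanishes when all $F_i^Ty=0$. On $\mathcal N$, the form $q_2=64m^2\eta\,y^T(3I+\Gamma)y$ lies between $0$ and $n^{-5}\|y\|^2$.

Finally, let $\varpi(\zeta)$ equal $0$ for $\zeta\le0$, $\zeta^3$ on $[0,1]$, and $3\zeta^2-3\zeta+1$ for $\zeta\ge1$. Define
$$f=\Phi_{\rm root}+q(y)+b\,\varpi(\|\xi\|-b)+\sum_{\text{blocks }u}\varpi\big(\|u\|-2^{\operatorname{height}(u)}\big).\tag{12}$$
We call the terms involving $\varpi$ the *walls*. They are convex and nonnegative.

**Lemma 11** *There is an absolute constant $C_1$ such that, on $\mathcal E$, the Hessian of $f$ is $\Lambda^{C_1}$-Lipschitz and has norm at most $e^{C\log^2d}$, and $f(0)-\inf f\le\Lambda^{C_1}T'$. Moreover, $\|\nabla f(x)\|>\Lambda^{-C_1}$ whenever $G_{\rm root}(x)<1$.*

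**Proof.** *Values.* Induction in (11) shows that, for $\|\xi\|\le2b$, all $\Phi_\nu$ of height $h$ take values in a common interval of length $v_h$ containing zero. It also shows that $\Phi_\nu\ge-v_h$ everywhere. This bounds $f(0)-\inf f$.

*Derivatives.* Unroll (11) as $\Phi_{\rm root}=\sum_\nu\Omega_\nu\varphi_\nu$. Here $\Omega_{\rm root}=1$, $\Omega_{\nu0}=\Omega_\nu(1-G_{\nu0})$ and $\Omega_{\nu1}=\Omega_\nu G_{\nu0}$, and $\varphi_\nu$ collects the terms introduced at $\nu$.

Let $N_j(h)$ be the sum, over nodes of height $h$, of the absolute $j$th derivatives of $\Omega_\nu$ along a fixed unit vector. Then $N_0=1$, and Leibniz's rule gives
$$N_j(h)\le N_j(h+1)+C\sum_{i=1}^j2^{-hi}N_{j-i}(h+1).$$
Hence $N_j(h)\le C2^{-hj}$ for $j\le3$.

The $j$th derivative of $\varphi_\nu$ is at most $\Lambda^C2^{h(1-j)}$, apart from the term $\Sigma_e$. That term occurs only when $2^h=s$, and its $j$th derivative is at most $\Lambda^Cs^{3-j}$. Each height therefore contributes at most $\Lambda^C$ to the third derivative and $\Lambda^Cs$ to the second.

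The walls have Hessians of norm and Lipschitz constant $\mathcal O(b)$. The Hessian of $q$ is constant, with norm at most $128m^2\eta^{-L}\le e^{C\log^2d}$.

*The gradient when $\|\xi\|>2b$.* Differentiate along $\xi/\|\xi\|$. The wall contributes at least $3b^2$. The contributions of $q$ and the $\Sigma_e$ are nonnegative, and the leaves contribute $\mathcal O(b)$ in total. So $\|\nabla f\|\ge1$.

*The gradient when $\|\xi\|\le2b$.* Walk down from the root, maintaining $G_\nu(x)<1$. Go left if $G_{\nu0}=0$, and go right if $G_{\nu0}=1$ and $G_{\nu1}<1$. Stop if neither applies or a leaf is reached, and call the final node $\nu$.

Each $G$ has zero gradient where it equals $0$ or $1$. So $\nabla f(x)$ is the gradient of the sum of $\Phi_\nu$, the terms $\varphi$ of its ancestors, $q$ and the walls. There are three cases.

(a) *$\nu$ is internal and $0<G_{\nu0}<1$.* Move $u_{\nu0}$ towards $\pi_{\nu0}$. Then $G_{\nu0}$ does not decrease, and its coefficient in (11) is nonpositive by the bound on values. The function $\Phi_{\nu0}$ depends on this block only through a nonpositive multiple of $\Psi_{\nu0}$, so it does not increase. The wall does not increase either. The term $-E_{\nu0}$ decreases at rate at least one.

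(b) *$\nu$ is internal with $G_{\nu0}=G_{\nu1}=1$, or is a leaf with $\chi_\nu=1$.* Move $u_\nu$ towards $\pi_\nu$. No term increases. If $\|u_\nu-\pi_\nu\|\le4\cdot2^h$, then $-\Psi_\nu$ decreases at rate at least one. Otherwise the wall is at least $\|u_\nu-\pi_\nu\|^2/4$ and vanishes at $\pi_\nu$, so by convexity it decreases at rate at least one.

(c) *$\nu=\nu_j$ is a leaf of epoch $e$ and $\chi_\nu<1$.* Put $\xi^*=(\mathbf e_j,Z_\nu,RZ_\nu,w^*)$, with $w^*$ from Lemma 10. Then $\|\xi^*\|\le b$. The wall in $\xi$, the form $q_1$ and the quadratic
$$\varrho^2=\Upsilon_\nu+\Sigma_e+m^2\|Y'-RY\|_F^2$$
all vanish at $\xi^*$. By (10) and convexity of the distance, $\chi_\nu$ has nonnegative derivative in the direction $\xi^*-\xi$. Hence
$$\langle\nabla_\xi f,\xi-\xi^*\rangle\ge2\varrho^2-12b^2n^{-5}.$$
Since $\|(I-\rho Q)^{-1}\|\le m$, we have $\|Y-\sum_ia_iZ_{\nu_i}\|_F\le2\varrho$. Lemma 10 then gives $\|(Y,Y')-(Z_\nu,RZ_\nu)\|_F\le C\sqrt b\,\varrho$. This distance is at least $\delta$, by (10) and $\chi_\nu<1$. Thus $\varrho^2\ge c/b$, and $\|\nabla f\|\ge c/b^2$. ∎

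## Appendix D. Proof of Theorem 3

Run Algorithm 1 on (12) for $N\le dT$ iterations.

List the nodes in post-order: left subtree, right subtree, then the node. Insert a *check* immediately before each leaf. The entries of the resulting list, at most $3T'$ in number, are called *locks*.

- A point *touches a node* $\nu$ of height $h$ if $\|u_\nu-\pi_\nu\|\le2^{h-1}$.
- It *touches the check* of a leaf $\nu$ if $\|(Y\sigma_\nu,Y'\sigma_\nu)-c_\nu\|\le3\delta$ and it touches the preceding lock, if there is one.
- It is *accurate* for a leaf $\nu$ if $\|(I-P_{\operatorname{range}Y})Z_\nu\|_F^2\le b/2$.

Let $k_i$ be the first iteration that touches a lock numbered $i$ or higher, with $k_i=\infty$ if there is none. Put $k_0=1$. Let $f^{(i)}$ be obtained from $f$ by replacing $G_\nu,E_\nu$ by zero for all nodes numbered $i$ or higher, and $\chi_\nu$ by zero for all such checks.

The weight $\Omega_\nu$ of a leaf contains the factor $G$ of the node preceding its check. Consequently $f=f^{(i)}$ near every point that touches no lock numbered $i$ or higher. The runs on $f$ and $f^{(i)}$ therefore agree up to and including the choice of $x_{k_i}$.

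**Lemma 12** *With probability at least $1-2d^{-2}$, the following event $\mathcal E'$ holds. The event $\mathcal E$ holds, and for every check $i$ with $k_i\le N$, the point $x_{k_i}$ touches that check and is accurate for its leaf.*

**Proof.** Each $\Psi_\nu$ is multiplied by the function $G$ or $\chi$ of the preceding lock. So $f^{(i)}$ does not depend on the key of any node numbered above $i$. A given iterate of the run on $f^{(i)}$ touches such a node with probability at most $e^{-cb}$, by the bound on spherical caps.

If $i$ is the check of $\nu$, then $f^{(i)}$ does not depend on $\sigma_\nu$ either. When $\|Z_\nu\|\le2$, touching this check implies $\|(I-P_{\operatorname{range}Y})Z_\nu\sigma_\nu\|\le4\delta$, by (10). For an inaccurate iterate, this norm is a $2$-Lipschitz function of $\sigma_\nu$ with mean square above $1/2$. By concentration on the sphere, the inequality has probability at most $e^{-cb}$.

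There are at most $CT^2N$ of these events, and $b\ge\Lambda^3$. Outside their union, $x_{k_i}$ touches no node numbered above $i$, and hence no later check. It therefore touches check $i$ and is accurate. ∎

Put $K=\lfloor D/(1000bl)\rfloor$. If an epoch has first check $i$ and last check $i'$, we say that it *starts* at $k_{i-1}$ and *ends* at $k_{i'}$. It is *fast* if $k_{i'}\le N$ and $k_{i'}<k_{i-1}+K$.

**Proposition 13** *For each epoch, $\mathbb P(\text{it is fast},\ \mathcal E')\le C\Lambda^{-1/6}$.*

**Proof.** Fix the epoch $e$, and write $U=U_e$. Call its starting time, together with the memory state at that time, the *advice*; use a default value if it never starts. The advice takes at most $N2^M\le e^{2M}$ values.

The advice is determined by the keys and the run on $f^{(i-1)}$, in which epoch $e$ and all later epochs have weight zero. It is therefore independent of their data, although it may depend on $R$ and on the mask.

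*Step 1: a simulation.* Take $B$ independent copies of $(J_\nu,\sigma_\nu)_{\nu\in e}$, with all other data, including $U$ and the seed, in common. From the advice, run each copy for $K$ iterations, but not beyond $N$, on its own function $f^{(i')}$. Later epochs have weight zero in this function.

The simulator is given the seed, the keys, all the $J_\nu$ and $\sigma_\nu$, and the matrices $U_{e'}$ of earlier epochs. It obtains everything else as follows.

- It computes the $sB$ centres of the current epoch with $n_R=sBm'$ products by $R$, and at most as many by $U$. It applies $U^*$ to the $n_Y=sBb$ columns of the current $J_\nu$.
- For each distinct iterate or sketch row, it applies $H$ to the part $y$, $U$ to the columns of $Y'$, and $U^*$ to the columns of $Y$. This determines the required values and derivatives of $q$ and $\Sigma_e$.
- At each iterate, it asks for each leaf of an earlier epoch whether the centre lies within $3\delta$ of $(Y\sigma_\nu,Y'\sigma_\nu)$. If so, it is told the centre, and we call this a *hit*. If not, $\chi_\nu$ vanishes near the iterate. It aborts once $j_0=4n_R$ distinct leaves have been hit.

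The copies share their non-adaptive rows. The number of distinct vectors in the second item is therefore at most $K(l+B(p+1))\le3Kl$. By (9), there are at most $r/8$ products with $H$ and at most $D/12$ with $U$ or $U^*$, and $j_0\le D/12$.

If the simulator aborts, let $V'$ and $V$ be the spans of the vectors $Y\sigma_\nu$ and $Y'\sigma_\nu$, respectively, at the first hits of these $j_0$ leaves. Otherwise let $V$ be the subspace on which $U$ is known, and put $V'=UV$. Call the outcome *bad* if $\kappa(V,V')\ge2n_R$.

*Step 2: bad outcomes are rare.* Fix a value of the advice, and first replace $H$ by $H_0$. The first hit of a leaf is specified by its time, the leaf, and one of at most $13^{4D}$ possible centres. The number of possible records of hits is thus at most
$$(1+BKT'13^{4D})^{j_0}\le e^{44n_RD}.$$
With the record fixed, the simulator accesses $R$ only through $n_R$ products, and all its other inputs are independent of $R$. Lemma 8 and a union bound over records show that a bad outcome has probability at most $e^{-n_RD}$.

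Now condition on everything except the mask, keeping the advice value fixed. The centres do not depend on the mask, so Proposition 7 applies. Averaging, and summing over the values of the advice, gives
$$\mathbb P(\text{bad},\ \mathcal N)\le e^{2M}\big(e^{CM\log^2n-n_RD}+e^{-4M}\big)\le2e^{-2M}.\tag{13}$$
The last step uses $n_RD\ge cM\Lambda^3$, which follows from (9).

*Step 3: on $\mathcal E$, aborting is bad.* Consider the Gram matrix of the $j_0$ vectors $z_\nu$ of the leaves that were hit. Its diagonal entries are at least $0.9$. By Lemma 10 and (9), its off-diagonal part has squared Frobenius norm at most
$$Cj_0(j_0+sm)\Lambda/D\le j_0/100.$$
The Gram form is thus at least $1/2$ on unit vectors in a subspace of codimension at most $j_0/16$.

Each submitted pair is within $4\delta$ of $(z_\nu,Rz_\nu)$. The matrix of these errors has norm at most $16\delta$ on a subspace of codimension at most $j_0/16$.

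Take a unit coefficient vector in the intersection of the two subspaces, and let $(v',v)\in V'\times V$ be the corresponding combination of submitted pairs. Then $\|v'\|\ge1/2$ and $\|Rv'-v\|\le32\delta\le t\|v'\|$. Hence $\kappa(V,V')\ge j_0/2=2n_R$, as claimed.

It follows from (13) that the simulator aborts with probability $\mathcal O(d^{-2})$. It also follows that, for the subspace $V$ on which it knows $U$ when it stops,
$$\mathbb E\kappa(V,UV)\le2n_R+1.$$

*Step 4: few solutions are found.* Let $\mathcal Y$ be spanned by the columns of $Y$ at the first simulated touch, if any, of each check of the epoch in each copy. Then $\dim\mathcal Y\le n_Y$.

Apply Lemma 9 conditionally on everything except $U$, and then use Jensen's inequality. Since $n_R\le Cn_Ym/b$,
$$\mathbb E\operatorname{tr}(P_{\mathcal Y}\mathcal P)\le C\Lambda\,n_Ym\,(m^{-1}+b^{-1/2})\le Cn_Ym\Lambda^{-1/2}.\tag{14}$$

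Let $\mathbf Z$ be the concatenation of the matrices $Z_\nu$ of this epoch over all copies. The proof of Lemma 10 gives $\|\mathbf Z\|\le2$ except with probability $d^{-2}$. Put $\gamma=\Lambda^{-1/3}$, and let $\Pi$ be the spectral projector of $\mathcal P$ onto the eigenvalues that are at least $\gamma m$.

An eigenvalue $e^{\mathrm i\vartheta}$ of $Q$, with $|\vartheta|\le\pi$, gives an eigenvalue of $\mathcal P$ that is at most $C/(m\vartheta^2)$. The mean distribution of these angles is uniform. Therefore
$$\mathbb E\|(I-\Pi)\mathbf Z\|_F^2=\frac{n_Y}D\,\mathbb E\operatorname{tr}((I-\Pi)\mathcal P)\le Cn_Y\int_0^\pi\min\Big\{\gamma m,\frac1{m\vartheta^2}\Big\}d\vartheta\le Cn_Y\sqrt\gamma.$$
Also, $\|P_{\mathcal Y}\Pi\mathbf Z\|_F^2\le\|\mathbf Z\|^2\operatorname{tr}(P_{\mathcal Y}\mathcal P)/(\gamma m)$. Together with (14), these give
$$\mathbb E\big[\|P_{\mathcal Y}\mathbf Z\|_F^2;\|\mathbf Z\|\le2\big]\le Cn_Y\Lambda^{-1/6}.\tag{15}$$

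Each copy has the law of the original instance. Suppose that its epoch is fast, that its event $\mathcal E'$ holds, and that the simulator does not abort. Its simulated run then agrees with its true run through the end of the epoch. By accuracy, each of its $s$ leaves contributes at least $0.9b-b/2$ to $\|P_{\mathcal Y}\mathbf Z\|_F^2$.

The left side of (15) is therefore at least $0.4\,n_Y\big(\mathbb P(\text{fast},\mathcal E')-Cd^{-2}\big)$, which proves the proposition. ∎

**Proof of Theorem 3.** Suppose that $N\le KT'/(2s)$, that $\mathcal E'$ holds, and that some iterate has gradient norm at most $\Lambda^{-C_1}$. By Lemma 11, this iterate touches the root, so every epoch ends by time $N$.

Each epoch ends no later than the next one starts. At least half of the $T'/s$ epochs are therefore fast. By Proposition 13, Markov's inequality and Lemma 12, the method finds such an iterate with probability at most $C\Lambda^{-1/6}$. For large $d$, some fixed instance in $\mathcal E$ thus has success probability at most $1/10$ over the seed.

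It remains to rescale. We may assume that $L_H=\epsilon=1$ and $\Delta=T$. Let $T'$ be the largest power of two not exceeding $T/\Lambda^{3C_1}$. Since $T\ge d$ and $s\le d^{2/3}$, we have $T'\ge s$ when $C_0$ is large.

By Lemma 11, the function $\Lambda^{2C_1}f(x/\Lambda^{C_1})$ belongs to $\mathcal F(T,1)$ and satisfies the stated bound on the Hessian. Its gradient has norm at most one exactly where that of $f$ has norm at most $\Lambda^{-C_1}$. A method for the rescaled function is a method for $f$ with the same $l$, $p$ and $M$. Finally,
$$\frac{KT'}{2s}\ge\Lambda^{-C_0}\,\frac dl\,\min\Big\{1,\Big(\frac{Bd}M\Big)^{2/3}\Big\}\,T$$
for large $C_0$, so (1) implies $N\le KT'/(2s)$. ∎
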